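# Refinable Limits of Kernels on Convex Bodies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Christoffel–Darboux kernels of a convex body in $\mathbb R^d$ near arbitrary points, including edges, vertices and other singular boundary points. The density is a positive continuous function times a nonnegative power of a concave function. After an explicit linear rescaling the kernels are relatively compact, and we identify each limit as the reproducing kernel of a space of entire functions. If the body and the concave function are semialgebraic, then at *every* point the limit exists and is a *refinable kernel*, and the Christoffel function has exact power asymptotics. For Lebesgue measure on such a body, so does the best constant in the $L^2$–$L^\infty$ Nikolskii inequality. For positive continuous densities we classify the limits at vertices of arbitrary convex bodies. Gaussian kernel regression has the same local limits as the regularization parameter tends to zero.

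**Keywords:** refinable kernels, Christoffel–Darboux kernels, universality limits, convex bodies, Gaussian kernels, reproducing kernel Hilbert spaces

## 1. Introduction

This paper shows that refinable kernels describe the small-scale behavior of two standard learning methods on a semialgebraic convex input space, at singular boundary points as well as at regular ones. Write $\mathcal H_L$ for the reproducing kernel Hilbert space (RKHS) of a kernel $L$, and $\preceq$ for isometric inclusion. Following Xu and Zhang (2007), $L$ is called *$\gamma$-refinable*, for a bijection $\gamma$, if there is a $\lambda>0$ such that
$$\mathcal H_L\preceq\mathcal H_{L_1},\qquad L_1(x,y):=\lambda L(\gamma x,\gamma y).$$
Xu and Zhang characterized such kernels, observed that the Gaussian kernel is not refinable, and called for important examples.

We begin with the learning problem. Let $X\subseteq\mathbb R^d$ be a convex body, that is, a compact convex set with interior points. Throughout the paper the input measure on $X$ is
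$$d\mu=p\,\psi^\alpha\,dx. \tag{1}$$
Here $p$ is continuous and positive on $X$, $\alpha\ge0$, and $\psi\not\equiv0$ is continuous, concave and nonnegative. For real $t\geq 1$, let $\Pi_t$ be the space of polynomials of degree at most $t$. Its reproducing kernel $K_t$ in $L^2(\mu)$ is the *Christoffel–Darboux kernel*. The least squares predictor of a target $f$ is $\int K_t(\cdot,y)f(y)\,d\mu(y)$. The number $K_t(x,x)$ is the leverage score of $x$, and its reciprocal is the Christoffel function. The *universality problem* asks for the limit of $K_t$, suitably rescaled near $x$, as $t\to\infty$.

In one variable the classical limits are the sine and Bessel kernels (Lubinsky, 2009, 2016). Eichinger et al. (2024) related more general limits to the homogeneous spaces of de Branges, and that work is the one-variable precedent for our viewpoint. In several variables, Kroó and Lubinsky (2013a,b) treated the interior of the ball and the simplex and the boundary of the ball, using explicit model kernels. Xu (1999) studied the Christoffel function on the faces of a simplex. Huang (2026) obtained Paley–Wiener limits at interior points of centrally symmetric convex bodies.

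At the boundary of a general convex body, the results known to us give only orders of magnitude (Ditzian and Prymak, 2016; Prymak, 2021). For kernel ridge regression, Pauwels et al. (2018) left open the behavior of leverage scores at the boundary of the support.

At a singular point there is in general no model kernel to compare with, and no translation invariance. We use neither. Our main result, Theorem 9, states that if $X$ and $\psi$ are semialgebraic, then for every $x\in X$ there are a matrix $A$ and a number $r$ for which
$$p(x)\,t^{-r}K_t(x+t^{-A}z,\,x+t^{-A}w)\longrightarrow L(z,w).$$
The limit is a nonzero $2^A$-refinable kernel, and we describe its RKHS. This covers all points of polytopes, of spectrahedral bodies and of unit balls of $\ell^s$ norms with rational $s$. It rests on Theorem 6, which holds for every convex body and allows the point to move with the degree.

There are six further sections. Section 2 describes the local scales of a convex body. Section 3 identifies the local limits of $K_t$, and Section 4 treats their existence and refinability. Vertices are studied in Section 5 and the Gaussian kernel in Section 6. Section 7 gives two applications and concludes.

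## 2. Local Scales of a Convex Body

This section collects the geometry that we need. Let $\mathcal S$ be the compact set of real affine functions $\ell$ with $0\le\ell\le1$ on $X$. We extend them to $\mathbb C^d$ and write $\ell'$ for the linear part. A real point lies in $X$ exactly when every $\ell\in\mathcal S$ with $\max_X\ell=1$ is nonnegative there. By a theorem of Minkowski, these $\ell$ satisfy $\ell(o)\ge1/(d+1)$ at the centroid $o$ of $X$.

The *extremal function* of $X$ is
$$V(z):=\sup\Big\{\frac{\log|P(z)|}{\deg P}:\ \deg P\ge1,\ \max_X|P|\le1\Big\},\qquad z\in\mathbb C^d.$$
It is continuous, plurisubharmonic and nonnegative, it vanishes exactly on $X$, and $V(z)-\log(1+|z|)$ is bounded above (Klimek, 1991, Chapter 5). By definition,
$$|P(z)|\le e^{tV(z)}\max_X|P|\qquad\text{if }\deg P\le t. \tag{2}$$

We use the theorem on extremal ellipses of Burns et al. (2005, 2009), reviewed in Burns et al. (2010, Section 2). For $z\notin X$, it says that $V(z)$ is the least $s>0$ for which there are $a,b,b'\in\mathbb R^d$ with
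$$z=a+b\cosh s+ib'\sinh s,\qquad a+b\cos\theta+b'\sin\theta\in X\ \text{ for all }\theta\in\mathbb R. \tag{3}$$

Set
$$R:=\sinh^2(V/2),\qquad q(\zeta):=\tfrac12(|\zeta|-\operatorname{Re}\zeta)=(\operatorname{Im}\sqrt\zeta)^2,\quad\zeta\in\mathbb C.$$
The function $q$ is convex and positively homogeneous, and it vanishes on $[0,\infty)$. Since $|\sqrt{a+\zeta}-\sqrt a|\le|\zeta|/\sqrt a$, we have
$$q(a+\zeta)\le q(\zeta)\le|\zeta|\quad(a\ge0),\qquad q(a+\zeta)\le|\zeta|^2/a\quad(a>0). \tag{4}$$

The next formula is a dual form of (3). For a simplex it is the formula of Baran (1992), and a related reduction of polytopes to simplices and strips is due to S. Ma'u.

**Lemma 1** *For $z\in\mathbb C^d$,*
$$R(z)=\max\Big\{\sum_{k=0}^dq(\ell_k(z)):\ \ell_0,\dots,\ell_d\in\mathcal S,\ \sum_{k=0}^d\ell_k\in\mathcal S\Big\}. \tag{5}$$
*In particular $R$ is convex, and it is semialgebraic when $X$ is.*

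**Proof** Both sides vanish on $X$, so let $z\notin X$. In (3) put $u:=a+b$, $e:=a-b$ and $r:=\sinh^2(s/2)$. The ellipse lies in $X$ if and only if $u,e\in X$ and $\ell'(b')^2\le\ell(u)\ell(e)$ for all $\ell\in\mathcal S$. The equation for $z$ reads
$$\operatorname{Re}z=(1+r)u-re,\qquad\operatorname{Im}z=2\sqrt{r(1+r)}\,b'.$$
Eliminate $u$ and $b'$, and write $\ell(z)=\xi+i\eta$ and $h:=r\ell(e)$. The conditions become $e\in X$, $\xi+h\ge0$ and $\eta^2\le4h(\xi+h)$. The last two together are equivalent to $q(\xi+i\eta)\le h$. Hence $R(z)$ is the least $r$ for which some $e\in X$ satisfies
$$q(\ell(z))\le r\ell(e)\qquad\text{for all }\ell\in\mathcal S. \tag{6}$$
Summing (6) over $\ell_0,\dots,\ell_d$ shows that the maximum in (5) is at most $R(z)$.

Now let $0<r<R(z)$. By Helly's theorem, some $d+1$ of the inequalities (6) have no common solution $e\in X$. The minimax theorem gives weights $\theta_k\ge0$ with
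$$r\max_X\sum_k\theta_k\ell_k<\sum_kq(\theta_k\ell_k(z)).$$
The maximum on the left is not zero, since otherwise every $\theta_k\ell_k$ would vanish. Scaling it to one shows that the maximum in (5) exceeds $r$. ■

For $x\in X$ and $t\ge1$ we define
$$\Delta_\ell:=\frac{\sqrt{\ell(x)}}t+\frac1{t^2},\qquad B(x,t):=\{y\in\mathbb R^d:\ |\ell'(y)|\le\Delta_\ell\text{ for all }\ell\in\mathcal S\}.$$
This symmetric convex body is a linearized ball of the metric used by Dubiner (1995) and by Dai and Prymak (2024). For $s\ge1$ we have
$$t^{-2}(X-X)\subseteq B(x,t)\subseteq2t^{-1}(X-X),\qquad s^{-2}B(x,t)\subseteq B(x,st)\subseteq s^{-1}B(x,t). \tag{7}$$

Let $\mathbb B$ be the unit ball of $\mathbb R^d$. We call a matrix $T$ *$\kappa$-adapted* to $(x,t)$ if
$$\kappa^{-1}T\mathbb B\subseteq B(x,t)\subseteq\kappa T\mathbb B.$$
By John's theorem, $\sqrt d$-adapted matrices always exist.

Put $x^*:=x+(o-x)/(2t^2)$ and $\psi_t(x):=\psi(x^*)>0$. Concavity on the segment from $x$ to $o$ gives
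$$s^{-2}\le\psi_{st}(x)/\psi_t(x)\le\big(1-1/(2t^2)\big)^{-1},\qquad s\ge1. \tag{8}$$
Given a $\kappa$-adapted $T$, we introduce the rescaled objects
$$Y:=T^{-1}(X-x),\quad U(z):=tV(x+Tz),\quad\varphi(w):=\frac{\psi(x+Tw)}{\psi_t(x)},\quad m:=p(x)\psi_t(x)^\alpha|\det T|. \tag{9}$$
In Lemmas 2–4, the positive constants $c,C$ depend only on $d,\kappa,\alpha$, and $C_M$ may also depend on $M$.

**Lemma 2** *The following statements hold.*

*(1) $U(z)^2\le4t^2R(x+Tz)\le C(1+|z|)^2$ for $z\in\mathbb C^d$.*

*(2) $x^*-x\in B(x,t)$ and $x^*+(3d+3)^{-1}B(x,t)\subseteq X$.*

*(3) $c(1+|w|)^{-1}\mathbb B\subseteq T^{-1}B(x+Tw,t)\subseteq C(1+|w|)\mathbb B$ for $w\in Y$.*

*(4) $\operatorname{dist}(w,Y)\le C(1+|w|)\,t^2R(x+Tw)$ for $w\in\mathbb R^d$.*

*(5) If $w_0+\delta\mathbb B\subseteq Y$, then $\varphi(w)\le(1+|w-w_0|/\delta)\varphi(w_0)$ on $Y$. In particular, $\varphi(w)\le C(1+|w|)$.*

**Proof** We have $|\ell'(Tz)|\le\kappa|z|\Delta_\ell$. Use the first part of (4) if $\ell(x)\le t^{-2}$, and the second part otherwise. This gives
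$$t^2q(\ell(x+Tz))\le\max\{2\kappa|z|,4\kappa^2|z|^2\}.$$
Statement (1) follows from Lemma 1 and $V\le2\sinh(V/2)$.

The first claim of statement (2) follows from (7). The second holds because, when $\max_X\ell=1$,
$$\ell(x^*)\ge\frac{\ell(x)}2+\frac1{2(d+1)t^2}\ge\frac{\Delta_\ell}{3d+3}.$$

For statement (3), put $D:=1+t\sqrt{\ell(x)}=t^2\Delta_\ell$ and $D':=1+t\sqrt{\ell(x+Tw)}$. From $t^2|\ell'(Tw)|\le\kappa|w|D$ we get
$$D'^2\le2D^2+2\kappa|w|D,\qquad D^2\le2D'^2+2\kappa|w|D.$$
Since $D,D'\ge1$, both $D/D'$ and $D'/D$ are at most $C(1+|w|)$, as required.

For statement (4), let $y:=x+Tw$ and $r:=(d+1)R(y)$. Lemma 1 gives $\ell(y)\ge-R(y)$ for all $\ell\in\mathcal S$. Hence $(y+ro)/(1+r)\in X$. The corresponding point of $Y$ is within $r(|w|+|T^{-1}(o-x)|)\le r(|w|+\kappa t^2)$ of $w$.

For statement (5), write $w_0$ as a convex combination of $w$ and the opposite point of the sphere of radius $\delta$ about $w_0$. Then use that $\varphi$ is concave and nonnegative. The last claim is the case $w_0=T^{-1}(x^*-x)$, where $\varphi(w_0)=1$. ■

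## 3. Local Limits of Christoffel–Darboux Kernels

We now identify all local limits of $K_t$ on an arbitrary convex body. Two estimates for polynomials come first. Polynomials decreasing rapidly on a convex body were constructed by Dai and Prymak (2024). We need the following version, which has a short direct proof.

**Lemma 3** *For $M\in\mathbb N$ and $0<\varepsilon\le1$ there is a real polynomial $Q$ of degree at most $\varepsilon t$ such that*
$$|Q(w)|\le C_M(1+\varepsilon^2|w|)^{-M}\ \ (w\in Y),\qquad|Q(z)-1|\le C_M\varepsilon|z|\ \ (z\in\mathbb C^d,\ |z|\le1/\varepsilon). \tag{10}$$

**Proof** The functionals $\xi_\ell(w):=\ell'(Tw)/\Delta_\ell$ have norm at most $\kappa$, and $\max_\ell|\xi_\ell(w)|\ge|w|/\kappa$. We can therefore choose $\ell_1,\dots,\ell_d$ successively so that each $\xi_k:=\xi_{\ell_k}$ is at distance at least $1/\kappa$ from the span of its predecessors. Their determinant is at least $\kappa^{-d}$ in modulus. Thus $|w|\le C\max_k|\xi_k(w)|$.

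Let $\varepsilon':=\varepsilon/(dM)$ and $n:=\lfloor\varepsilon't\rfloor$. The Fejér formula
$$J(2\sin\theta):=\Big(\frac{\sin(n+1)\theta}{(n+1)\sin\theta}\Big)^2$$
defines an even polynomial of degree $2n$. It satisfies $J(0)=1$ and $0\le J(s)\le9(1+\varepsilon't|s|)^{-2}$ on $[-2,2]$. With $a:=\ell_k(x)$ and $b:=\ell_k(x+Tw)$, put
$$Q_k(w):=J(\sqrt b-\sqrt a)+J(\sqrt b+\sqrt a).$$
This is a polynomial in $w$ of degree at most $n$, and $Q_k(0)\ge1$.

For $w\in Y$ let $\delta:=|\sqrt b-\sqrt a|$. Then $|\xi_k(w)|=|b-a|/\Delta_{\ell_k}\le t^2\delta^2+2t\delta$, so
$$0\le Q_k(w)\le18(1+\varepsilon't\delta)^{-2}\le18(1+\varepsilon'^2|\xi_k(w)|)^{-1}.$$
Hence $Q:=\prod_k(Q_k/Q_k(0))^M$ satisfies the first estimate in (10). By (2) and Lemma 2 (1), $|Q|\le C_M$ on the complex ball of radius $1/\varepsilon$. The Schwarz lemma gives the second estimate. ■

**Lemma 4** *There is an $M_0$, depending only on $d$ and $\alpha$, such that*
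$$|P(z)|\le C(1+|z|)^{M_0}e^{U(z)}\Big(\int_Y|P|^2\varphi^\alpha\,dw\Big)^{1/2},\qquad P\in\Pi_t,\ z\in\mathbb C^d.$$

**Proof** Fix an integer $M\ge\alpha+d/2$ and take $Q$ from Lemma 3. Let $S:=\max_Y|PQ|$ be attained at $w_0$. Put $x':=x+Tw_0$, $\rho:=1+|w_0|$ and $B':=T^{-1}B(x',t)$.

The degree of $PQ$ is at most $2t$. Apply (2), Lemma 2 (1) and the Schwarz lemma at $x'$, using a matrix that is $\sqrt d$-adapted there. We obtain a constant $\delta\in(0,1)$ such that $|PQ|\ge S/2$ on $w_0+\delta B'$. By Lemma 2 (3), we may decrease $\delta$ so that $\rho/2\le1+|w|\le2\rho$ on this set.

By Lemma 2 (2) at $x'$ and convexity, $Y\cap(w_0+\delta B')$ contains a translate of $cB'$. It therefore contains a ball of radius $c/\rho$. Let $Z$ be the concentric ball of half the radius. On $Z$ we have $\varphi\ge c\rho^{-2}$ by Lemma 2 (5), and $|Q|\le C\varepsilon^{-2M}\rho^{-M}$ by (10). Hence
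$$\int_Z|P|^2\varphi^\alpha\,dw\ge cS^2\varepsilon^{4M}\rho^{2M-d-2\alpha}\ge cS^2\varepsilon^{4M}.$$

Given $z$, choose $\varepsilon=c/(1+|z|)$ with $c$ so small that $|Q(z)|\ge1/2$. Then (2) gives $|P(z)|\le2Se^{(1+\varepsilon)U(z)}\le CSe^{U(z)}$. This proves the lemma with $M_0=2M$. ■

The function $mK_t(x+Tz,x+Tw)$ is the reproducing kernel of $\Pi_t$ for the measure
$$d\nu:=\frac{p(x+Tw)}{p(x)}\,\varphi(w)^\alpha\,dw\quad\text{on }Y.$$
From now on constants may also depend on $\max p/\min p$. Lemma 4, and Lemma 3 with $\varepsilon=1$ and large $M$, give
$$c\le mK_t(x,x)\le C. \tag{11}$$

A *zoom* is a sequence $(x_j,t_j,T_j)$ in which $x_j\in X$, $t_j\to\infty$, and $T_j$ is $\kappa$-adapted to $(x_j,t_j)$ for one $\kappa$. We attach the index $j$ to $\nu$ and to the objects in (9), and now reserve $Y$ and $\varphi$ for limits. The zoom *converges to* $(v,\varphi)$ if $U_j\to v$ locally uniformly on $\mathbb C^d$ and $\varphi_j\to\varphi$ pointwise on the interior of
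$$Y:=\{w\in\mathbb R^d:v(w)=0\}.$$
The next result shows that the second condition makes sense.

**Proposition 5** *Suppose that the functions $4t_j^2R(x_j+T_j\,\cdot)$ of a zoom converge on a dense subset of $\mathbb C^d$. Then $U_j$ converges locally uniformly to a plurisubharmonic function $v$, and*
$$v(\theta z)\le\sqrt\theta\,v(z),\qquad0\le\theta\le1. \tag{12}$$
*The set $Y$ is closed and convex, contains $0$ and has interior points. Each interior point of $Y$ lies in $Y_j$ for large $j$, and each point outside $Y$ lies outside $Y_j$ for large $j$. Moreover, every zoom has a convergent subsequence.*

**Proof** By Lemmas 1 and 2, the functions
$$4t_j^2R(x_j+T_j\,\cdot)=\big(2t_j\sinh(U_j/(2t_j))\big)^2$$
are convex and locally uniformly bounded. Convergence on a dense set is therefore locally uniform. It follows that $U_j\to v$ locally uniformly, where $v^2$ is convex and $v(0)=0$. This gives (12) and the convexity of $Y$.

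By Lemma 2 (2), the sets $Y_j$ contain balls of a fixed radius with bounded centers, so $Y$ contains a ball. By Lemma 2 (4), every point of $Y$ is a limit of points of $Y_j$. Applying this to the vertices of a small simplex about an interior point shows that the point eventually lies in $Y_j$. If $v(w)>0$, then eventually $U_j(w)>0$, and so $w\notin Y_j$.

The last claim follows from the compactness of locally uniformly bounded sequences of convex or concave functions, together with Lemma 2 (5). ■

We define $\mathcal H(v,\varphi)$ to be the space of entire functions $F$ on $\mathbb C^d$ such that $(1+|z|)^{-M}e^{-v(z)}F(z)$ is bounded for some $M$ and
$$\|F\|^2:=\int_Y|F|^2\varphi^\alpha\,dw<\infty.$$

**Theorem 6** *Let $X$ be any convex body, let $\mu$ be as in (1), and let a zoom converge to $(v,\varphi)$. Then $\mathcal H(v,\varphi)$ is an RKHS. Its kernel $L$ satisfies $L(0,0)>0$ and*
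$$L(z,z)\le C(1+|z|)^{2M_0}e^{2v(z)}. \tag{13}$$
*Locally uniformly on $\mathbb C^d\times\mathbb C^d$,*
$$m_jK_{t_j}(x_j+T_jz,\,x_j+T_jw)\longrightarrow L(z,w). \tag{14}$$

The proof uses Theorem 4.4.2 of Hörmander (1990). If $\Phi$ is plurisubharmonic on $\mathbb C^d$ and $g$ is a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\Phi}<\infty$, then $\bar\partial u=g$ has a solution with
$$\int|u|^2e^{-\Phi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\Phi}.$$
The use of this estimate for polynomial approximation of entire functions goes back to Taylor (1971).

**Proof** Write $\|\cdot\|_j$ for the norm of $L^2(\nu_j)$. By (7), $T_j\to0$. Proposition 5 then shows that the densities of $\nu_j$ converge almost everywhere to $\varphi^\alpha\chi_Y$. They are bounded by $C(1+|w|)^\alpha$. We shall prove two claims.

(a) If $P_j\in\Pi_{t_j}$ and $\limsup\|P_j\|_j\le a<\infty$, then every subsequence has a further subsequence converging locally uniformly to some $F\in\mathcal H(v,\varphi)$ with $\|F\|\le a$.

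(b) Every $F\in\mathcal H(v,\varphi)$ is the locally uniform limit of polynomials $P_j\in\Pi_{t_j}$ with $\limsup\|P_j\|_j\le\|F\|$.

Claim (a) follows from Lemma 4, Montel's theorem and Fatou's lemma.

In the proof of (b), constants may depend on $F$. Fix $0<\theta<1$ and put $F_\theta:=F(\theta\,\cdot)$. Concavity gives $\varphi(\theta w)\ge\theta\varphi(w)$. Together with (12) and $\theta Y\subseteq Y$, this yields, for some $M\in\mathbb N$,
$$|F_\theta(z)|\le C(1+|z|)^Me^{\sqrt\theta\,v(z)},\qquad\|F_\theta\|^2\le\theta^{-d-\alpha}\|F\|^2. \tag{15}$$

Choose $\rho_j\to\infty$ so slowly that, for large $j$, $v\le U_j+1$ on $|z|\le2\rho_j$. Let $\chi_j$ be a smooth cutoff that equals $1$ for $|z|\le\rho_j$, vanishes for $|z|\ge2\rho_j$, and has gradient at most $C/\rho_j$. Put
$$\Phi_j:=2\sqrt\theta\,U_j+(M+d)\log(1+|z|^2).$$
By (15), $\int|F_\theta\bar\partial\chi_j|^2e^{-\Phi_j}\le C\rho_j^{-2}$. Let $u_j$ be Hörmander's solution of $\bar\partial u_j=F_\theta\bar\partial\chi_j$. It is holomorphic on $|z|<\rho_j$ and tends to zero in $L^2_{\rm loc}$. Thus the entire functions $W_j:=\chi_jF_\theta-u_j$ converge locally uniformly to $F_\theta$, and
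$$\int|W_j|^2e^{-2\sqrt\theta\,U_j}(1+|z|^2)^{-M-d-2}\le C. \tag{16}$$

We apply the mean value inequality to (16) twice. On balls of radius one, the logarithmic growth of $V$ shows that $W_j$ is a polynomial of degree at most $\sqrt\theta\,t_j+M+d+2$. Next let $w\in Y_j$. By Lemma 2 (3), and Lemma 2 (1) at the point $x_j+T_jw$, we have $U_j\le C$ on the complex ball of radius $(1+|w|)^{-1}$ about $w$. Hence
$$|W_j(w)|\le C(1+|w|)^{M+2d+2},\qquad w\in Y_j.$$

Take $Q_j$ from Lemma 3, with an exponent $M'\ge M+3d+2+\alpha$ and with $\varepsilon<1-\sqrt\theta$. Then $W_jQ_j\in\Pi_{t_j}$ for large $j$. For fixed $\varepsilon$, the integrands of $\|W_jQ_j\|_j^2$ have a common integrable majorant. By (10), we also have $|Q_j(w)|\le\min\{C_{M'},1+C_{M'}\varepsilon|w|\}$ on $Y_j$. Therefore
$$\limsup_j\|W_jQ_j\|_j^2\le\int_Y|F_\theta|^2\min\{C_{M'},1+C_{M'}\varepsilon|w|\}^2\varphi^\alpha\,dw.$$
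The right side tends to $\|F_\theta\|^2$ as $\varepsilon\to0$. On each compact set, (10) gives $\limsup_j\sup|W_jQ_j-F_\theta|=O(\varepsilon)$. Letting $\varepsilon\to0$ and then $\theta\to1$, we obtain (b) from (15) by a diagonal choice.

Claim (b) and Lemma 4 give $|F(z)|\le C(1+|z|)^{M_0}e^{v(z)}\|F\|$ on $\mathcal H(v,\varphi)$. So this space is complete and has a kernel $L$ satisfying (13).

Let $L^{(j)}$ be the left side of (14). The diagonal value of a kernel is the squared norm of point evaluation, so (a) and (b) give $L^{(j)}(w,w)\to L(w,w)$. By (a), every limit point $F$ of $L^{(j)}(\cdot,w)$ satisfies $\|F\|^2\le L(w,w)=F(w)$. Expanding $\|F-L(\cdot,w)\|^2$ shows that $F=L(\cdot,w)$. This proves (14) pointwise, and Montel's theorem in the variables $(z,\bar w)$ makes it locally uniform. Finally, $L(0,0)>0$ by (11). ■

For later use, we note that along a convergent zoom the polynomials of Lemma 3 have a subsequential limit $Q^\varepsilon$. It is real on $\mathbb R^d$, satisfies (10) for the limit set $Y$, and obeys $|Q^\varepsilon|\le C_Me^{\varepsilon v}$.

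## 4. Existence and Refinability of the Limits

In this section the point $x\in X$ is fixed. Entire functions are determined by their values on $\mathbb R^d$, so we may regard the limits as kernels on $\mathbb R^d$. We first show that, on any convex body, a limit along all degrees must be refinable.

**Proposition 7** *Let $T_n$ be $\kappa$-adapted to $(x,n)$ for all $n\in\mathbb N$. If $m_nK_n(x+T_nz,x+T_nw)$ converges pointwise on $\mathbb R^d\times\mathbb R^d$, then its limit $L$ is $\gamma$-refinable for some expanding matrix $\gamma$.*

**Proof** By Proposition 5 and Theorem 6, the convergence is locally uniform. Fix an integer $k>\kappa^2$ and put $\gamma_n:=T_{kn}^{-1}T_n$. By (7), $\|\gamma_n\|\le\kappa^2k^2$ and $\|\gamma_n^{-1}\|\le\kappa^2/k<1$.

Using (8), pass to a subsequence along which $\gamma_n\to\gamma$, the ratio $\psi_n(x)/\psi_{kn}(x)$ tends to some $a>0$, and the zoom $(x,n,T_n)$ converges to some $(v,\varphi)$. Then $\mathcal H_L=\mathcal H(v,\varphi)$, and $m_n/m_{kn}$ tends to some $\lambda>0$.

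The zoom $(x,kn,T_n)$ converges to $(kv,a\varphi)$. By Theorem 6, $m_nK_{kn}(x+T_nz,x+T_nw)$ therefore tends to the kernel of $\mathcal H(kv,\varphi)$. Since $T_n=T_{kn}\gamma_n$, it also tends to $\lambda L(\gamma z,\gamma w)$. The inclusion $\mathcal H(v,\varphi)\preceq\mathcal H(kv,\varphi)$ holds by definition. ■

To prove that the limit exists, we use three standard facts (Bochnak et al., 1998):

- First order formulas in semialgebraic data define semialgebraic sets.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function of $t$ is, for large $t$, a convergent Laurent series in $t^{-1/k}$ for some $k\in\mathbb N$.

In particular, a bounded semialgebraic function has a limit at infinity.

**Lemma 8** *If $X$ is semialgebraic, then there are a $\kappa$ and a real diagonalizable matrix $A$, with rational eigenvalues in $[1,2]$, such that $t^{-A}$ is $\kappa$-adapted to $(x,t)$ for all $t\ge1$.*

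**Proof** Select $\sqrt d$-adapted matrices $T(t)$ semialgebraically, and expand their entries in powers of $t^{-1/k}$. Let $\mathcal M$ be the vector space of $\mathbb R^d$-valued convergent Laurent series $y$ in $t^{-1/k}$ for which $T(t)^{-1}y(t)$ is bounded as $t\to\infty$. By (7), $\mathcal M$ contains every series of order $O(t^{-2})$, and it is invariant under $y(t)\mapsto y(2t)$.

Write $y\in\mathcal M$ as a finite sum $\sum_{a<2}y_at^{-a}$ plus a remainder of order $O(t^{-2})$. The finite sum lies in $\mathcal M$. Its nonzero terms are eigenvectors of $y(t)\mapsto y(2t)$ with distinct eigenvalues. Hence each of them lies in $\mathcal M$.

For $a\in k^{-1}\mathbb Z$ put $E_a:=\{e\in\mathbb R^d:t^{-a}e\in\mathcal M\}$. These subspaces increase with $a$. By (7), $E_a=\{0\}$ for $a<1$ and $E_2=\mathbb R^d$. Choose a basis $e_1,\dots,e_d$ and numbers $a_i\in k^{-1}\mathbb Z\cap[1,2]$ such that $E_a=\operatorname{span}\{e_i:a_i\le a\}$. Define $Ae_i:=a_ie_i$.

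Since $t^{-a_i}e_i\in\mathcal M$, the matrix $T(t)^{-1}t^{-A}$ is bounded. The decomposition above, applied to the columns of $T(t)$, shows that $t^AT(t)$ is bounded too. This proves the lemma for large $t$. Bounded $t$ are covered by (7). ■

We can now state the main result.

**Theorem 9** *Let $\mu$ be as in (1), and suppose that the convex body $X$ and the function $\psi$ are semialgebraic. Let $x$ be any point of $X$, and let $A$ be as in Lemma 8. Then the following statements hold.*

*(1) There is a rational $b\in[0,2]$ such that the limits*
$$v(z):=\lim_{t\to\infty}tV(x+t^{-A}z),\qquad\varphi(w):=\lim_{t\to\infty}t^b\psi(x+t^{-A}w)$$
*exist on $\mathbb C^d$ and on the interior of $Y$, respectively, and such that, with $r:=\operatorname{tr}A+\alpha b$,*
$$p(x)\,t^{-r}K_t(x+t^{-A}z,\,x+t^{-A}w)\longrightarrow L(z,w)$$
*locally uniformly. Here $L$ is the kernel of $\mathcal H(v,\varphi)$. It does not depend on $p$, and $L(0,0)>0$.*

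*(2) For every $s>1$, the kernel $L$ is $\gamma$-refinable with $\gamma=s^A$ and $\lambda=s^r$.*

*(3) The RKHSs of $L_n:=\lambda^nL(\gamma^n\cdot,\gamma^n\cdot)$, $n\in\mathbb Z$, increase strictly. Their intersection is $\{0\}$, and their union is dense in $L^2(Y,\varphi^\alpha dw)$.*

**Proof** For each $z$, the function $t\mapsto4t^2R(x+t^{-A}z)$ is semialgebraic by Lemma 1 and bounded by Lemma 2. It therefore converges, and Proposition 5 gives $v$.

The positive semialgebraic function $t\mapsto\psi_t(x)$ is asymptotic to a positive multiple of $t^{-b}$ with $b$ rational. By (8), $0\le b\le2$. For $w$ interior to $Y$, the function $t^b\psi(x+t^{-A}w)$ is defined for large $t$, is semialgebraic, and is bounded by Lemma 2 (5). So $\varphi$ exists. Statement (1) now follows from Theorem 6, because replacing $\psi_t(x)$ by $t^{-b}$ in (9) multiplies the limit measure and the limit kernel by reciprocal constants.

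The definitions of the limits give
$$v(s^Az)=sv(z),\qquad s^AY=Y,\qquad\varphi(s^Aw)=s^b\varphi(w),\qquad s>0.$$
Hence $F\mapsto s^{r/2}F(s^A\cdot)$ is unitary from $\mathcal H(v,\varphi)$ onto $\mathcal H(sv,\varphi)$. The latter space thus has kernel $s^rL(s^A\cdot,s^A\cdot)$. It contains $\mathcal H(v,\varphi)$ isometrically when $s>1$, which proves statement (2).

The inclusions are strict because $L_n(0,0)=\lambda^nL(0,0)$. The intersection is trivial because $L_n(z,z)\to0$ for every $z$ as $n\to-\infty$.

For density, take the functions $Q^\varepsilon$ with a fixed $M>d+\alpha$. Consider the algebra generated by all $Q^\varepsilon$ and $w_iQ^\varepsilon$, where $w_i$ are the coordinates. Its generators are real on $Y$ and vanish at infinity there. Since $Q^\varepsilon\to1$ as $\varepsilon\to0$, they separate points and have no common zero. By the Stone–Weierstrass theorem, any compactly supported continuous $f$ on $Y$ is a uniform limit of elements $g$ of this algebra. Each $gQ^\varepsilon$ lies in some $\mathcal H(sv,\varphi)$, and these functions approximate $fQ^\varepsilon$ in $L^2(Y,\varphi^\alpha dw)$. Letting $\varepsilon\to0$ completes the proof. ■

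**Corollary 10** *Under the hypotheses of Theorem 9,*
$$K_n(x,x)\sim\frac{L(0,0)}{p(x)}\,n^r\qquad\text{for every }x\in X.$$
*If $\alpha=0$, then $r$ is a rational number in $[d,2d]$. If, in addition, $X$ is a polytope and $x$ is in the relative interior of a face of dimension $k$, then $r=2d-k$.*

**Proof** Only the last claim needs an argument. For small $y$ parallel to the face we have $x\pm y\in X$. Hence $|\ell'(y)|\le\ell(x)\le\sqrt{\ell(x)}$, and so $y/t\in B(x,t)$. The facets through $x$ force the component of any element of $B(x,t)$ orthogonal to the face to be $O(t^{-2})$. By (7), we may take $A=1$ along the face and $A=2$ on its orthogonal complement. ■

All the rational exponents allowed by Lemma 8 occur.

**Proposition 11** *Let $a_1,\dots,a_{d-1}\in[1,2]$ be rational, and let*
$$X:=\Big\{y:\sum_{i<d}|y_i|^{2/a_i}\le y_d\le1\Big\}.$$
*At $x=0$ one may take $A=\operatorname{diag}(a_1,\dots,a_{d-1},2)$.*

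**Proof** Let $\ell\in\mathcal S$ and $\rho:=\max\{\sqrt{\ell(0)},1/t\}$. With $e_i$ the coordinate vectors, the points $\pm\rho^{a_i}e_i+\rho^2e_d$ lie in $X$, and $|\ell'(e_d)|\le1$. Hence $|\ell'(e_i)|\le2\rho^{2-a_i}$, and so $t^{-a_i}|\ell'(e_i)|\le2\rho/t\le2\Delta_\ell$. Thus $t^{-A}\mathbb B\subseteq CB(0,t)$.

Conversely, $y_d$ and $(y_d+t^{-2}+t^{a_i-2}y_i)/3$ belong to $\mathcal S$. They give $|y_d|\le t^{-2}$ and $|y_i|\le7t^{-a_i}$ on $B(0,t)$. ■

## 5. Refinable Kernels Defined by Vertices

We next consider a case in which no semialgebraic structure is needed and the limits can be classified. A point of $X$ is a *vertex* if its closed tangent cone contains no line. The cone need not be simplicial or polyhedral. We place the vertex at $0$ and put
$$X^\flat:=\{\ell\in\mathcal S:\ell(0)=0\}.$$
This is a convex body in the dual space.

**Theorem 12** *Let $0$ be a vertex of an arbitrary convex body $X$, and let $d\mu=p\,dx$ with $p$ continuous and positive. Then $p(0)t^{-2d}K_t(z/t^2,w/t^2)$ converges locally uniformly to the kernel $L$ of $\mathcal H(v,1)$, where*
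$$v(z)^2=4\max\Big\{\sum_{k=0}^dq(\ell_k(z)):\ \ell_0,\dots,\ell_d\in X^\flat,\ \sum_{k=0}^d\ell_k\in X^\flat\Big\}. \tag{17}$$
*The kernel $L$ is refinable for $w\mapsto2w$, with $\lambda=2^d$. Two convex bodies with a vertex at $0$ have the same limit kernel if and only if they have the same set $X^\flat$.*

**Proof** Since $X^\flat$ spans the dual space, (7) shows that $t^{-2}I$ is $\kappa$-adapted for a fixed $\kappa$. By Lemma 1,
$$t^2R(z/t^2)=\max\sum_kq\big(t^2\ell_k(0)+\ell_k'(z)\big),$$
which is at least the maximum in (17). For the reverse inequality in the limit, take convergent maximizers along a sequence $t\to\infty$. By (4), a term for which $\ell_k(0)$ has a positive limit tends to zero, and every other term is at most $q(\ell_k'(z))$. The limits of these other functions, and their sum, belong to $X^\flat$. This proves (17).

Convergence of the kernels follows from Theorem 6. Since $v(2z)=\sqrt2\,v(z)$, refinability follows as in Theorem 9.

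By (17), $X^\flat$ determines $L$. For real $y$, the same formula gives
$$v(-y)^2=4\max_{\ell\in X^\flat}\ell(y).$$
So $v$ determines $X^\flat$, and it remains to show that
$$\lim_{s\to\infty}s^{-1}\log L(-s^2y,-s^2y)=2v(-y). \tag{18}$$

The upper bound follows from (13). For the lower bound, let $\ell\in X^\flat$ maximize $\ell(y)$, take $Q^\varepsilon$ with $M=d$, and set
$$F:=Q^\varepsilon\cos\big(2(1-\varepsilon)\sqrt\ell\big).$$
The cosine is entire, and by (17) its modulus is at most $e^{(1-\varepsilon)v}$. Hence $F\in\mathcal H(v,1)$ and $\|F\|\le C\varepsilon^{-d}$. If $\varepsilon$ is a small multiple of $s^{-2}$, then (10) gives
$$|F(-s^2y)|\ge\tfrac12\cosh\big((1-\varepsilon)s\,v(-y)\big).$$
This proves (18). ■

The limit at a vertex is therefore not determined by the tangent cone. Suppose, for example, that $X$ lies in the nonnegative orthant and contains, with each of its points, every nonnegative point that is coordinatewise smaller. Then $X=\{y\ge0:\ell(y)\le1\text{ for all }\ell\in X^\flat\}$. Within this class, the limit kernel at the origin determines the whole body.

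## 6. Refinable Limits of Gaussian Kernels

Fix $\sigma>0$ and let $G(x,y):=\exp(-\sigma|x-y|^2)$. For $\eta>0$, let $G_\eta$ be the reproducing kernel of $\mathcal H_G$ with the norm
$$\|f\|_\eta^2:=\int|f|^2d\mu+\eta\|f\|_{\mathcal H_G}^2.$$
This is the *equivalent kernel* of ridge regression with regularization parameter $\eta$, and $G_\eta(x,x)$ is the ridge leverage score. We compare it with polynomial kernels. A comparison of this kind for increasing bandwidth appears in Barthelmé et al. (2022); here the bandwidth is fixed. For small $\eta$, put
$$t(\eta):=\frac{\log(1/\eta)}{\log\log(1/\eta)}.$$

**Theorem 13** *Let $\eta_j\to0$, and let a zoom with $t_j=t(\eta_j)$ converge to $(v,\varphi)$. Then (14) holds locally uniformly for real $z,w$ with $G_{\eta_j}$ in place of $K_{t_j}$. In particular, under the hypotheses of Theorem 9 or Theorem 12, the rescaled kernels $G_\eta$ converge to the refinable kernel of that theorem.*

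**Proof** Here constants may depend on $\mu$ and $\sigma$. Put $h(y):=e^{-\sigma|y|^2}$. Expanding $G(x,y)=h(x)h(y)e^{2\sigma(x,y)}$ shows that $\mathcal H_G$ consists of the functions $hf$ with $f=\sum_\beta c_\beta y^\beta$ and
$$\|hf\|_{\mathcal H_G}^2=\sum_\beta|c_\beta|^2\,\beta!\,(2\sigma)^{-|\beta|}<\infty.$$
Let $\widetilde K_t$ be the kernel of $h\Pi_t$ in $L^2(\mu)$. It equals $h(x)h(y)$ times the Christoffel–Darboux kernel of $h^2\mu$, which is again a measure of the form (1). Fix $0<\varepsilon<1$ and let $t=t(\eta)$. Note that $\log(1/\eta)\sim t\log t$.

First let $P=\sum c_\beta y^\beta$ have degree at most $(1-\varepsilon)t$. By (11), (2) and Parseval's identity on the unit torus, $\sum|c_\beta|^2\le C^t\int|hP|^2d\mu$. Also $\beta!\le t^{(1-\varepsilon)t}$. Hence
$$\eta\|hP\|_{\mathcal H_G}^2\le o(1)\int|hP|^2d\mu$$
uniformly in $P$. By the inclusion theorem of Aronszajn (1950),
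$$G_\eta-(1-o(1))\widetilde K_{(1-\varepsilon)t}\quad\text{is a positive semi-definite kernel}. \tag{19}$$

Next let $\|hf\|_\eta\le1$, and let $P$ be the Taylor polynomial of $f$ of degree $\lfloor(1+\varepsilon)t\rfloor$. By the Cauchy–Schwarz inequality,
$$|f(y)-P(y)|^2\le\eta^{-1}\sum_{k>(1+\varepsilon)t}\frac{(2\sigma|y|^2)^k}{k!}=o(1)$$
uniformly on bounded sets. Thus $\|hP\|_{L^2(\mu)}\le1+o(1)$, and on bounded sets
$$G_\eta(y,y)^{1/2}\le(1+o(1))\widetilde K_{(1+\varepsilon)t}(y,y)^{1/2}+o(1). \tag{20}$$

Both (19) and (20) remain true if $\varepsilon=\varepsilon_j\to0$ sufficiently slowly. By (7) and (8), the zooms $(x_j,(1\pm\varepsilon_j)t_j,T_j)$ also converge to $(v,\varphi)$. Theorem 6 for $h^2\mu$ shows that both rescaled kernels $m_j\widetilde K_{(1\pm\varepsilon_j)t_j}$ tend to $L$.

By (20), the rescaled kernel in (19) then tends to zero on the diagonal. Being positive semi-definite, it tends to zero off the diagonal as well. ■

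## 7. Applications and Conclusions

We give two consequences for learning from samples. The first concerns $\max_XK_n(x,x)$. This is the square of the best constant in the Nikolskii inequality $\max_X|P|\le C\|P\|_{L^2(\mu)}$ on $\Pi_n$. It also governs the standard sample size bound for stable least squares (Cohen et al., 2013). The maximum point may move with $n$, so we need the full strength of Theorem 6.

**Theorem 14** *Let $\mu$ be Lebesgue measure on a semialgebraic convex body $X$. Then there are a rational $r\in[d,2d]$ and a constant $c_X>0$ such that*
$$\max_{x\in X}K_n(x,x)\sim c_Xn^r.$$

**Proof** Let $\omega(t)$ be the infimum of $|\det T|$ over all $x\in X$ and all $T$ that are $\sqrt d$-adapted to $(x,t)$. This function is semialgebraic. By (7), it is asymptotic to a positive multiple of $t^{-r}$ for a rational $r\in[d,2d]$. By (11),
$$\Lambda:=\limsup_{n\to\infty}\omega(n)\max_XK_n(x,x)$$
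is finite and positive.

Choose a convergent zoom, with $\kappa=\sqrt d$, along which this upper limit is attained and $\omega(t_j)/|\det T_j|$ tends to some $a$. Let $(v,1)$ be its limit and $L$ the corresponding kernel. Theorem 6 gives $\Lambda=aL(0,0)$.

Let $z_1,z_2,\dots$ be dense in $\mathbb C^d$. For $k\in\mathbb N$, consider the set of $t$ for which there are $x\in X$ and a $\sqrt d$-adapted $T$ with
$$\Big|\frac{\omega(t)}{|\det T|}-a\Big|<\frac1k,\qquad\big|4t^2R(x+Tz_i)-v(z_i)^2\big|<\frac1k\quad(i\le k).$$
This set is semialgebraic and unbounded, so it contains a half-line.

By a diagonal choice and Proposition 5, there is a zoom $(x_n,n,T_n)$, indexed by *all* large integers, that converges to $(v,1)$ and has $\omega(n)/|\det T_n|\to a$. Theorem 6 gives $\omega(n)K_n(x_n,x_n)\to\Lambda$. The upper limit is therefore a limit. ■

The second consequence concerns Gaussian process regression with a growing data set.

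**Corollary 15** *Under the hypotheses of Theorem 9, let $\mu$ be a probability measure. Observe a Gaussian process with covariance $G$ at $N$ independent inputs drawn from $\mu$, with independent Gaussian noise of variance $\tau^2>0$. For every $x\in X$, the posterior variance $s_N^2(x)$ satisfies*
$$N\Big(\frac{\log\log N}{\log N}\Big)^{r}s_N^2(x)\longrightarrow\frac{\tau^2L(0,0)}{p(x)}\quad\text{in probability},$$
*where $r$ and $L$ are those of Theorem 9 at $x$.*

**Proof** Put $\eta:=\tau^2/N$. The posterior covariance is $\eta\widehat G_\eta$, where $\widehat G_\eta$ is defined like $G_\eta$ with the empirical measure in place of $\mu$.

In the RKHS of $G_\eta$, the difference of the two squared norms is represented by the centered average of the $N$ independent operators $G_\eta(\cdot,x_i)\otimes G_\eta(\cdot,x_i)$. The expected square of its Hilbert–Schmidt norm is at most $N^{-1}\max_XG_\eta(y,y)^2$. This tends to zero, because (20), (11), (7) and (8) bound $G_\eta(y,y)$ on $X$ by $Ct(\eta)^{2d+2\alpha}$.

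Hence $\widehat G_\eta(x,x)/G_\eta(x,x)\to1$ in probability, and Theorem 13 applies. ■

For a polytope with a positive continuous density, the posterior variance in the relative interior of a face of dimension $k$ is thus asymptotic to a constant times $N^{-1}(\log N/\log\log N)^{2d-k}$. The constant does not depend on the bandwidth.

To conclude, on a semialgebraic convex body with a measure (1) and semialgebraic $\psi$, polynomial least squares and Gaussian kernel regression have the same refinable local limit at every point. For other convex bodies, Theorem 6 identifies the subsequential limits, and we have proved full convergence only at vertices, for positive continuous densities. The limits are specified by their RKHSs and not, in general, by closed formulas. We have not addressed nonconvex input spaces, or whether these RKHSs have the Riesz bases of kernel functions that a multiresolution analysis in the sense of Xu and Zhang (2007) additionally requires.
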